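# Limits to smoothing Grenander-type estimators of a monotone hazard and a monotone density under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a twice differentiable monotone hazard or density at a fixed interior point from right censored data. The unknown censoring survival function vanishes like $(\tau_H-t)^\gamma$ at the end $\tau_H$ of follow-up, and survival beyond $\tau_H$ is possible. For $p\ge2$ we determine the order of the minimax $L_p$-risk among all functions of the Grenander-type estimator computed from the whole sample. It is $n^{-2p/5}+n^{-p/(1+\gamma)}$ in the increasing case and $n^{-2p/5}+n^{-1/\gamma}$ in the decreasing case, and kernel smoothing attains it. Hence no such function has maximal mean squared error $O(n^{-4/5})$ when $\gamma>3/2$ and $\gamma>5/4$, respectively. The smoothed maximum likelihood estimator of the hazard achieves this order for every $\gamma$. If the censoring tail is asymptotically an exact power, we also find the asymptotic risk of the kernel smoothed estimator, with its constant, for a fixed hazard with negative derivative, at all but finitely many interior points. Its exponent is governed by the harmonic numbers.

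## 1. Introduction

Monotonicity is a common shape restriction in survival analysis, where an increasing hazard rate describes wear and a decreasing one describes recovery. Two estimators are standard under random right censoring. The Grenander-type estimator is the slope of the greatest convex minorant, or least concave majorant, of the Nelson–Aalen estimator (of the Kaplan–Meier estimator, for a density). The other is the nonparametric maximum likelihood estimator (NPMLE). Huang and Wellner (1995) showed that they share a limit distribution at rate $n^{1/3}$.

A second derivative permits a faster rate. Following Groeneboom and Jongbloed (2013), Lopuhaä and Musta (2017) averaged the Grenander-type estimator against a kernel. For a fixed hazard or density with positive derivative they proved asymptotic normality at rate $n^{2/5}$ at interior points, and they used the limit to optimize the bandwidth for mean squared error. The smoothed NPMLE of the hazard has the same limit (Groeneboom and Jongbloed, 2014, Theorem 11.8), and Lopuhaä and Musta (2018) extended this equivalence to the Cox model. Both papers of Lopuhaä and Musta regard the decreasing case as analogous.

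In this literature, the end point $\tau_H$ of follow-up appears as an obstacle to estimation near $\tau_H$. Results on $L_p$-errors and Kiefer–Wolfowitz bounds are available when a positive fraction of the subjects remains at risk at the end of the interval considered (Durot, 2007; Durot and Lopuhaä, 2014; Lopuhaä and Musta, 2019). Without that condition, Lopuhaä and Musta (2018) bound second moments on an event whose probability tends to one. It is known that the Kaplan–Meier estimator can converge slowly on the whole support (Chen and Lo, 1997). We are not aware of lower bounds that show what this does to isotonic estimators in the interior.

We ask whether the rate $n^{2/5}$ holds in mean and uniformly over smooth monotone functions, and, if it does not, whether a better smoother would help. We assume that the censoring survival function is unknown and of order $(\tau_H-t)^\gamma$. In a study that closes on a fixed date, $\gamma=1$ corresponds to recruitment that starts at a positive rate, and $\gamma=2$ to a rate that grows linearly from zero. For $p\ge2$, the smallest maximal $L_p$-risk at an interior point that *any* function of the Grenander-type estimator can achieve has order

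$$
n^{-2p/5}+n^{-p/(1+\gamma)}\quad\text{(increasing case)},\qquad\quad n^{-2p/5}+n^{-1/\gamma}\quad\text{(decreasing case)}.
$$

Kernel smoothing attains these orders. For $\gamma=2$ the resulting mean squared errors are $n^{-2/3}$ and $n^{-1/2}$, against $n^{-4/5}$ for the smoothed NPMLE of the hazard. In the decreasing case the loss can occur at a single fixed hazard, and for $p>5/2$ it occurs under uniform censoring.

The reason is that an error of the Nelson–Aalen estimator near $\tau_H$ can produce one long segment of the minorant or majorant. The observations that this segment passes over can then be moved without changing the estimator. We combine this with Le Cam's two-point method and the classical equivariance of the Nelson–Aalen estimator under time changes. The upper bounds use a local form of the lemma of Marshall (1970), related in spirit to the contraction inequalities of Yang and Barber (2019). The exact risk in the decreasing case follows a principle familiar from heavy-tailed large deviations, that a rare event is caused by the fewest large jumps that suffice (see Rhee, Blanchet and Zwart, 2019).

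Section 2 describes the model and contains three lemmas. The hazard is treated in Section 3 and the density in Section 4. In Section 5 we derive non-normal limits at a constant hazard and their consequence for confidence intervals. Section 6 comments on the scope of the results.

## 2. The random censorship model

The survival times $X_1,\dots,X_n$ have distribution function $F$, density $f$, hazard $\lambda$ and cumulative hazard $\Lambda$. The censoring times $C_1,\dots,C_n$ have a continuous distribution function $G$, and all these variables are independent. We observe $T_i=X_i\wedge C_i$ and $\Delta_i=1_{\{X_i\le C_i\}}$. The distribution function of $T_i$ is $H$, and $T_{(n)}=\max_iT_i$. As in Lopuhaä and Musta (2017), the end points of the supports satisfy $\tau_H=\tau_G<\tau_F$. We scale time so that $\tau_H=1$.

Fix $x\in(0,1)$, $\gamma>0$, $L\ge5$ and $p\ge2$, and put $M=(1+x)/2$. Let $\mathcal P^\uparrow$ be the class of pairs $(\lambda,G)$ such that

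$$
L^{-1}(1-t)^\gamma\le 1-G(t)\le L(1-t)^\gamma,\qquad 0\le t\le1, \tag{1}
$$

and such that, on $[0,1]$, $\lambda$ is nondecreasing and twice continuously differentiable, with $L^{-1}\le\lambda\le L$ and $|\lambda''|\le L$. The class $\mathcal P^\downarrow$ is defined in the same way with nonincreasing hazards, and $\mathcal P=\mathcal P^\uparrow\cup\mathcal P^\downarrow$. For exact constants we will also assume that, for some $\beta>0$,

$$
1-H(t)\sim\beta(1-t)^\gamma,\qquad t\uparrow1. \tag{2}
$$

The symbols $\lesssim$ and $\asymp$ denote bounds for large $n$, with constants that do not depend on $n$.

Let $N_n(t)=\sum_i\Delta_i1_{\{T_i\le t\}}$ and $Y_n(t)=\sum_i1_{\{T_i\ge t\}}$. The Nelson–Aalen estimator is $\Lambda_n(t)=\int_0^t\mathrm dN_n/Y_n$, and it satisfies $\Lambda_n\le1+\log n$. Write $Z_n=\Lambda_n-\Lambda$. The process $\mathbb M_n(t)=Z_n(t\wedge T_{(n)})$ is a martingale with positive jumps of size $1/Y_n$ and predictable variation

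$$
\langle\mathbb M_n\rangle(t)=\int_0^{t\wedge T_{(n)}}\frac{\lambda(u)}{Y_n(u)}\,\mathrm du .
$$

See Andersen et al. (1993) for this fact and for Rebolledo's martingale central limit theorem.

For $0\le s\le1-M$, let $\tilde\Lambda_{n,s}$ be the greatest convex minorant of $\Lambda_n$ on $[0,T_{(n)}\wedge(1-s)]$, or the least concave majorant if we work in $\mathcal P^\downarrow$. Its left slope $\tilde\lambda_{n,s}$, set to zero outside this interval, is the Grenander-type estimator with cut-off $s$. The usual estimator has $s=0$, and then we drop $s$ from the notation. Let $k$ be a continuously differentiable symmetric probability density with support $[-1,1]$, let $k_b(u)=b^{-1}k(u/b)$, and suppose $bn^{1/5}\to c\in(0,\infty)$. The smoothed Grenander-type estimator is

$$
\tilde\lambda^{SG}_{n,s}(x)=\int k_b(x-u)\,\tilde\lambda_{n,s}(u)\,\mathrm du. \tag{3}
$$

We compare it with the best possible smoother by means of

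$$
\mathcal R_n^\uparrow(s)=\inf_\Psi\ \sup_{\mathcal P^\uparrow}\ \mathbb E\,\big|\Psi(\tilde\Lambda_{n,s})-\lambda(x)\big|^p, \tag{4}
$$

where $\Psi$ runs over all measurable functions of $\tilde\Lambda_{n,s}$ and its domain. We define $\mathcal R_n^\downarrow(s)$ likewise.

The first lemma collects moment bounds. Put $e_n(t)=\min\{1,n^{-1}(1-t)^{-\gamma}\}$ and

$$
\omega_n(t,h)=\sup_{u\in[0,M]}\frac{|Z_n(u)-Z_n(t)|}{h+|u-t|}.
$$

**Lemma 2.1.** *Let $q\ge2$ and $0<\eta<1$. The following hold uniformly over $\mathcal P$.*

*(a) For $0\le u<v\le1$,*

$$
\mathbb E\sup_{u\le t\le v}|\mathbb M_n(t)-\mathbb M_n(u)|^q\lesssim\Big(\int_u^ve_n\Big)^{q/2}+\int_u^ve_n^{q-1}.
$$

*(b) For $t\in[0,M]$ and $h\in[1/n,1]$, we have $\|\omega_n(t,h)\|_q\lesssim(nh)^{-1/2}$.*

*(c) Let $t_n=1-n^{-(1-\eta)/\gamma}$ and*

$$
E_n=\Big\{Y_n(t_n)\ge n^{\eta/2},\ \sup_{[0,t_n]}|Z_n|\le n^{-\eta/4}\Big\}.
$$

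*Then $\mathbb P(E_n^c)$ tends to zero faster than any power of $n$.*

*Proof.* The variable $Y=Y_n(t)$ is binomial with success probability $1-H(t)\asymp(1-t)^\gamma$. For an integer $r\ge1$,

$$
\mathbb E\,\frac{1_{\{Y>0\}}}{Y^r}\le\mathbb E\,\frac{(r+1)!}{(Y+1)\cdots(Y+r)}\le\frac{(r+1)!}{\{n(1-H(t))\}^r}.
$$

So every $L_r$-norm of $1_{\{Y>0\}}/Y$ is $\lesssim e_n(t)$. Rosenthal's inequality for a point process martingale $\mathbb M$ starting at zero (see Wood, 1999) gives

$$
\mathbb E\sup|\mathbb M|^q\le C_q\Big\{\mathbb E\langle\mathbb M\rangle^{q/2}+\mathbb E\sum_t|\mathbb M(t)-\mathbb M(t-)|^q\Big\}.
$$

In our case the last expectation equals $\int_u^v\lambda\,\mathbb E[1_{\{Y_n>0\}}Y_n^{1-q}]$. Applying Minkowski's inequality to the first one proves (a).

On $[0,M]$ we have $e_n\lesssim1/n$. By (a), the oscillation of $\mathbb M_n$ over $[t-r,t+r]\cap[0,M]$ has $L_q$-norm $\lesssim(r/n)^{1/2}$ for $r\ge1/n$. Splitting the supremum at the radii $r=2^ih$ gives the bound

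$$
\sum_{i\ge0}(2^ih)^{-1}(2^ih/n)^{1/2}\lesssim(nh)^{-1/2}.
$$

The difference $Z_n-\mathbb M_n$ is $L$-Lipschitz. It vanishes on $[0,M]$ unless $T_{(n)}\le M$, which has exponentially small probability. This proves (b).

On $[0,t_n]$ we have $e_n\le n^{-\eta}$, so $\mathbb E\sup_{[0,t_n]}|\mathbb M_n|^q\lesssim n^{-\eta q/2}$ for every $q\ge2$. Moreover, $Y_n(t_n)$ is binomial with mean of order $n^\eta$. The inequalities of Markov and Chernoff give (c). ∎

Next is the local form of Marshall's lemma. It does not require strict convexity.

**Lemma 2.2.** *Let $A$ be continuous and convex on $[0,R]$, let $Z$ be bounded, and let $\tilde A$ be the greatest convex minorant of $A+Z$. Let $U=[y-b,y+b]\subset(0,R)$ and $\omega>0$. Suppose that*

$$
Z(u)-Z(y)\ge-\omega(b+|u-y|)\ \text{ on }[0,R],\qquad Z(u)-Z(y)\le2b\omega\ \text{ on }U.
$$

*Then the oscillation of $\tilde A-A$ on $U$ is at most $6b\omega$.*

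*Proof.* Fix $t\in U$. The assumptions give $Z(u)\ge Z(t)-\omega(4b+|u-t|)$ for all $u$. Since $\tilde A(t)\le A(t)+Z(t)$, the function

$$
B(u)=\tilde A(t)+A(u)-A(t)-\omega(4b+|u-t|)
$$

lies below $A+Z$. It is convex on each side of $t$, and $B<\tilde A$ near $t$. Therefore $\max(B,\tilde A)$ is a convex minorant of $A+Z$, which forces $B\le\tilde A$. For $u\in U$ this implies $(\tilde A-A)(u)\ge(\tilde A-A)(t)-6b\omega$. ∎

The lower bounds use the following perturbation. Let $I\subset(0,M)$ be a compact interval with $x$ in its interior. Let $\psi$ be an infinitely differentiable function supported in $I$, with $\psi'(x)>0$, such that $\psi$ and its first three derivatives are bounded by one in absolute value. For $(\lambda_0,G_0)\in\mathcal P$ and $0<\kappa<1/L$, put

$$
\Lambda_1=\Lambda_0+\kappa\psi,\qquad G_1=G_0\circ\phi, \tag{5}
$$

where $\phi=\Lambda_0^{-1}\circ\Lambda_1$ on $I$ and $\phi$ is the identity elsewhere. The map $\phi$ is an increasing bijection with $|\phi(t)-t|\le L\kappa$. In particular, if $1-G_0(t)=(1-t)^\gamma$ and $\kappa$ is small, then $G_1$ satisfies (1). We write $\mathbb P_i$ for the law of the sample under $(\lambda_i,G_i)$.

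**Lemma 2.3.** *Let $B_n$ be the event, under $\mathbb P_0$, that there are $u<v$ in $[0,T_{(n)}\wedge(1-s)]$ with $I\subset(u,v)$ such that the chord of $\Lambda_n$ between $u$ and $v$ lies below $\Lambda_0-\kappa-\sup_I|Z_n|$ on $I$. For the concave majorant, require instead that it lies above $\Lambda_0+\kappa+\sup_I|Z_n|$. Then, for every $\Psi$,*

$$
\max_{i=0,1}\ \mathbb P_i\Big(|\Psi(\tilde\Lambda_{n,s})-\lambda_i(x)|\ge\tfrac12\kappa\psi'(x)\Big)\ge\tfrac12\mathbb P_0(B_n).
$$

*Proof.* If $(T_i,\Delta_i)_i$ has law $\mathbb P_0$, then $(\phi^{-1}(T_i),\Delta_i)_i$ has law $\mathbb P_1$. The Nelson–Aalen estimator of the second sample is

$$
\Lambda_n\circ\phi=\Lambda_0+\kappa\psi+Z_n\circ\phi .
$$

It agrees with $\Lambda_n$ outside $I$, and on $I$ both functions are within $\kappa+\sup_I|Z_n|$ of $\Lambda_0$.

On $B_n$ the two samples have the same largest observation and the same chord. The convex minorant of either function lies below this chord on $I$, and so it is a minorant of the other function too. Hence the two minorants coincide. The same argument applies to majorants. The common value of $\Psi$ is at distance at least $\kappa\psi'(x)/2$ from $\lambda_0(x)$ or from $\lambda_1(x)$. ∎

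## 3. Smoothing the Grenander-type estimator of a monotone hazard

We start with an upper bound for both classes. Let $\zeta_n$ be the supremum over $M<u\le T_{(n)}\wedge(1-s)$ of $(Z_n(x)-Z_n(u))_+$ in the increasing case, and of $(Z_n(u)-Z_n(x))_+$ in the decreasing case. An empty supremum is zero.

On $\{T_{(n)}>M\}$, Lemma 2.2 applies to $(A,Z)=\pm(\Lambda,Z_n)$, with $y=x$ and $\omega=\omega_n(x,b)+\zeta_n/(M-x)$. Integration by parts gives

$$
\Big|\int k_b(x-u)\,\mathrm d(\tilde\Lambda_{n,s}-\Lambda)(u)\Big|\le6\omega\int|k'|.
$$

Furthermore, $|\int k_b(x-u)\lambda(u)\,\mathrm du-\lambda(x)|\le Lb^2$. We always have $0\le\tilde\lambda^{SG}_{n,s}(x)\lesssim b^{-1}\log n$, so the event $\{T_{(n)}\le M\}$ is negligible. By Lemma 2.1(b), uniformly over either class,

$$
\mathbb E|\tilde\lambda^{SG}_{n,s}(x)-\lambda(x)|^p\lesssim n^{-2p/5}+\mathbb E\zeta_n^p. \tag{6}
$$

For increasing hazards we allow any sequence of cut-offs $s_n\in[0,1-M]$. Define

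$$
d_n=\max\{s_n,n^{-1/(1+\gamma)}\},\qquad y_n=nd_n^\gamma,\qquad\delta_n=(d_n/y_n)^{1/2}. \tag{7}
$$

Then $y_n\to\infty$ and $\delta_n\to0$. Since $d_ny_n\ge1$, we have $1/y_n\le\delta_n$. Also $d_n-s_n\le\delta_n$, because $\delta_n=d_n$ whenever $d_n\neq s_n$.

**Lemma 3.1.** *There is a constant $C$ such that for each $\epsilon\in(0,1)$, uniformly over $\mathcal P$,*

$$
\mathbb P\big(Z_n(v)\le-\epsilon\delta_n\text{ for some }v\le T_{(n)}\wedge(1-d_n)\big)\ge1-C\epsilon-o(1).
$$

*Proof.* There are constants $c_1\in(0,1)$ and $c_2$ such that the event

$$
\Omega_n=\{Y_n(1-d_n)\ge c_1y_n,\ Y_n(1-2d_n)\le c_2y_n\}
$$

has probability tending to one. Let $\rho$ be the first time $t$ at which $\mathbb M_n(t)\notin(-\epsilon\delta_n,\delta_n)$, or $Y_n(t+)<c_1y_n$, or $t=1-d_n$. Then $\rho\le T_{(n)}$, and the jumps of $\mathbb M_n$ on $[0,\rho]$ are positive and at most $\delta_n/c_1$.

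Thus $V=\mathbb M_n(\rho)$ has mean zero and takes values in $[-\epsilon\delta_n,c_3\delta_n]$, where $c_3=1+1/c_1$. Markov's inequality for $V+\epsilon\delta_n$ gives $\mathbb P(V\ge\delta_n)\le\epsilon$. From $\mathbb E(V+\epsilon\delta_n)(c_3\delta_n-V)\ge0$ we get

$$
\mathbb E\langle\mathbb M_n\rangle(\rho)=\mathbb EV^2\le c_3\epsilon\delta_n^2 .
$$

On $\Omega_n\cap\{-\epsilon\delta_n<V<\delta_n\}$ we have $\rho=1-d_n$, and hence

$$
\langle\mathbb M_n\rangle(\rho)\ge\frac{d_n}{Lc_2y_n}=\frac{\delta_n^2}{Lc_2}.
$$

This event therefore has probability at most $Lc_2c_3\epsilon$. In the remaining case, $Z_n(\rho)=V=-\epsilon\delta_n$. ∎

**Theorem 3.2.** *For any sequence $s_n\in[0,1-M]$,*

$$
\mathcal R_n^\uparrow(s_n)\asymp n^{-2p/5}+\delta_n^p,
$$

*and $\tilde\lambda^{SG}_{n,s_n}(x)$ attains this order. In particular, $\mathcal R_n^\uparrow(0)\asymp n^{-2p/5}+n^{-p/(1+\gamma)}$.*

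*Proof.* Since $\Lambda_n$ is nondecreasing, $Z_n(u)\ge Z_n(1-d_n)-L\delta_n$ for $1-d_n\le u\le1-s_n$. Consequently,

$$
\zeta_n\le2\sup_{[0,1-d_n]}|\mathbb M_n|+L\delta_n .
$$

On $[0,1-d_n]$ we have $e_n\le\delta_n$, and the integral of $e_n$ over this interval is $\lesssim\delta_n^2+n^{-1}\log n$. Lemma 2.1(a) yields $\mathbb E\zeta_n^p\lesssim(\delta_n^2+n^{-1}\log n)^{p/2}$. With (6), this proves the upper bound.

The lower bound $n^{-2p/5}$ is classical and holds for all estimators. Take $1-G(t)=(1-t)^\gamma$, $\lambda_0(t)=1/2+t/4$ and $h=n^{-1/5}$. Compare $\Lambda_0$ with $\Lambda_0+h^3\chi((\cdot-x)/h)$, where $\chi$ is smooth and supported in $[-1,1]$, with $|\chi'''|\le1$ and $\chi'(0)\ne0$. Both models belong to the class for large $n$. Their survival densities differ only on $[x-h,x+h]$, where they are bounded away from zero and differ by $O(h^2)$. The Kullback–Leibler divergence between the samples is thus $O(nh^5)=O(1)$, while the hazards at $x$ differ by $h^2|\chi'(0)|$. The two-point method (Tsybakov, 2009, Theorem 2.2) gives the bound. With $\lambda_0(t)=1/2-t/4$, the same proof applies to $\mathcal P^\downarrow$.

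It remains to prove the lower bound $\delta_n^p$ for those $n$ with $\delta_n\ge n^{-2/5}$. Fix $\epsilon\in(0,1)$ with $C\epsilon\le1/4$ in Lemma 3.1. In (5), take $I=[x/2,(x+M)/2]$ and

$$
\kappa=\epsilon x\delta_n/6,\qquad\Lambda_0(t)=t/2+\kappa t^2,\qquad1-G_0(t)=(1-t)^\gamma .
$$

Then $\lambda_0',\lambda_1'\ge\kappa>0$, and both models belong to $\mathcal P^\uparrow$ for large $n$.

By Lemma 2.1(a), $\sup_{[0,M]}|Z_n|=O_P(n^{-1/2})$. So, for large $n$, with $\mathbb P_0$-probability at least $1/2$ we have both $\sup_{[0,M]}|Z_n|\le\kappa$ and $Z_n(v)\le-\epsilon\delta_n$ for some $v\le T_{(n)}\wedge(1-s_n)$. Necessarily $v>M$. At $t\in I$, the chord of $\Lambda_n$ between $0$ and $v$ has height

$$
\frac tv\Lambda_n(v)\le t\Big(\frac12+\kappa-\epsilon\delta_n\Big)\le\frac t2-2\kappa\le\Lambda_0(t)-2\kappa .
$$

Hence $\mathbb P_0(B_n)\ge1/2$, and Lemma 2.3 completes the proof. ∎

The last bound holds in probability, and both hazards in it satisfy the assumptions of Theorem 3.2 in Lopuhaä and Musta (2017). For $\gamma>3/2$ the rate in that theorem can therefore not be made uniform, by any smoother. Our theorem also shows how close to the end point one may go. For $\gamma>3/2$, the order $n^{-2p/5}$ is attained if and only if $s_n\gtrsim n^{-1/(5\gamma-5)}$.

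We now turn to a fixed hazard. Let $\nu_p$ be the $p$th absolute moment of $N(\mu,\sigma^2)$, where

$$
\mu=\frac{c^2}2\lambda''(x)\int u^2k(u)\,\mathrm du,\qquad\sigma^2=\frac{\lambda(x)}{c(1-H(x))}\int k^2(u)\,\mathrm du . \tag{8}
$$

For a strictly decreasing hazard and $z>0$, define

$$
D(x)=\int_x^1\{\lambda(x)-\lambda(u)\}\,\mathrm du,\qquad a(z)=\min_{0\le u<1}\frac{\Lambda(1)+z-\Lambda(u)}{1-u}.
$$

The least concave majorant $\Lambda^z$ of $\Lambda+z1_{\{1\}}$ follows $\Lambda$ up to the minimizing point $u_z$ and is linear afterwards. Its derivative on $(0,1)$ is $\max\{\lambda,a(z)\}$. Moreover, $a(z)>\lambda(x)$ if and only if $z>D(x)$. So $D(x)$ is the size that a jump at the end point must exceed in order to be felt at $x$.

Let $\mathcal H_m=\sum_{j=1}^m1/j$, with $\mathcal H_0=0$, and let $m=m(x)$ be the smallest integer with $\mathcal H_m>D(x)$. For a set $J=\{j_1<\dots<j_m\}$ of positive integers, put

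$$
z_J=\sum_{i=1}^m\frac1{j_i},\qquad w_J=\Big(\frac{\lambda(1)}{\gamma\beta^{1/\gamma}}\Big)^m\ \prod_{i=1}^m\frac{\Gamma(j_i+i/\gamma)}{\Gamma(j_i+(i-1)/\gamma)} .
$$

**Theorem 3.3.** *Let $(\lambda,G)\in\mathcal P$.*

*(i) If $\lambda'>0$ on $[0,1]$, then $\mathbb E|\tilde\lambda_n^{SG}(x)-\lambda(x)|^p\sim\nu_pn^{-2p/5}$.*

*(ii) Suppose that $\lambda'<0$ on $[0,1]$, that (2) holds, and that $D(x)\notin\{\mathcal H_1,\mathcal H_2,\dots\}$. Then*

$$
\mathbb E|\tilde\lambda_n^{SG}(x)-\lambda(x)|^p\sim\nu_pn^{-2p/5}+K_p(x)\,n^{-m/\gamma},
$$

*where*

$$
K_p(x)=\sum_{|J|=m}w_J\,\big(a(z_J)-\lambda(x)\big)_+^p .
$$

*This sum has finitely many nonzero terms, and $K_p(x)>0$.*

Since $D$ is strictly decreasing and bounded, part (ii) excludes only finitely many points $x$.

*Proof.* **Step 1: a fixed cut-off.** Write $\bar\Lambda_n=\tilde\Lambda_{n,1-M}$ and $\bar\lambda_n=\tilde\lambda^{SG}_{n,1-M}(x)$. By (6) with $\zeta_n=0$, all moments of $n^{2/5}(\bar\lambda_n-\lambda(x))$ are bounded. We obtain its limit distribution by comparison with the ordinary kernel estimator, as in Lopuhaä and Musta (2017).

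Suppose that $\lambda'\ge2\alpha>0$ and $T_{(n)}>M$. Let $h=n^{-1/3}$ and $\omega=\omega_n(t,h)$. For $t,u\in[0,M]$,

$$
\Lambda_n(u)-\Lambda_n(t)-\lambda(t)(u-t)\ge\alpha(u-t)^2-\omega(h+|u-t|)\ge-\omega h-\frac{\omega^2}{4\alpha}.
$$

It follows that $|\Lambda_n(t)-\bar\Lambda_n(t)|\le\omega h+\omega^2/(4\alpha)$, which has mean $O(n^{-2/3})$ uniformly in $t$. The same bound holds if $\lambda'\le-2\alpha$. Integration by parts now gives

$$
\bar\lambda_n=\int k_b(x-u)\lambda(u)\,\mathrm du+\int k_b(x-u)\,\mathrm d\mathbb M_n(u)+O_P(n^{-7/15}).
$$

After multiplication by $n^{2/5}$, the bias tends to $\mu$. The martingale term has predictable variation tending to $\sigma^2$ and jumps of order $n^{-2/5}$. Rebolledo's theorem gives the limit $N(\mu,\sigma^2)$. By uniform integrability,

$$
\mathbb E\big[|\bar\lambda_n-\lambda(x)|^p;A_n\big]\sim\nu_pn^{-2p/5}\qquad\text{whenever }\mathbb P(A_n)\to1. \tag{9}
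$$

**Step 2: the effect of the last observations.** Take $t_n$ and $E_n$ from Lemma 2.1(c), and put $S_n=\Lambda_n(1)-\Lambda_n(t_n)$. We work on $E_n$, where all $o(1)$ terms below are uniform. On $[0,1]$,

$$
\Lambda-o(1)\le\Lambda_n\le\Lambda+S_n1_{(t_n,1]}+o(1). \tag{10}
$$

Let $\ell$ be the tangent to $\Lambda$ at $x$. Since $\bar\Lambda_n\to\Lambda$ uniformly on $[0,M]$, any supporting line of $\bar\Lambda_n$ at a point of $[x-b,x+b]$ equals $\ell+o(1)$ on $[0,1]$. Note that $|\ell-\Lambda|$ is bounded away from zero on $[M,1]$.

In case (i), it follows from (10) that these supporting lines lie below $\Lambda_n$ on all of $[0,1]$, for large $n$. Then $\tilde\Lambda_n=\bar\Lambda_n$ on $[x-b,x+b]$, and so $\tilde\lambda^{SG}_n(x)=\bar\lambda_n$. The contribution of $E_n^c$ is negligible, and (9) proves (i).

In case (ii), fix $z_0\in(\mathcal H_{m-1},D(x))$. Since $\ell(1)-\Lambda(1)=D(x)$, the same argument shows that, for large $n$,

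$$
\tilde\lambda^{SG}_n(x)=\bar\lambda_n\qquad\text{on }E_n\cap\{S_n\le z_0\}. \tag{11}
$$

Suppose next that $S_n=z+o(1)$ for a fixed $z>0$. By (10), every line above $\Lambda+z1_{\{1\}}$ lies above $\Lambda_n-o(1)$. Conversely, $\tilde\Lambda_n$ lies above $\Lambda_n$ and above its chord between $u_z$ and $T_{(n)}$, whose right end tends to $(1,\Lambda(1)+z)$. So $\tilde\Lambda_n\to\Lambda^z$ on $(0,1)$. These functions are concave and the limit is continuously differentiable, so the slopes converge locally uniformly. Hence

$$
\tilde\lambda^{SG}_n(x)-\lambda(x)=\big(a(z)-\lambda(x)\big)_++o(1). \tag{12}
$$

**Step 3: the ranks of the last failures.** Let $\mathcal J_n=\{Y_n(T_i):\Delta_i=1,\ T_i>t_n\}$ be the set of ranks, counted from the top, of the uncensored observations beyond $t_n$. Then $S_n=\sum_{j\in\mathcal J_n}1/j$. Write $\theta=1/\gamma$. The cardinality of $\mathcal J_n$ is binomial with mean

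$$
n\int_{t_n}^1\lambda(1-H)\lesssim n^{-\theta+\eta(1+\theta)},
$$

and $\mathbb P(|\mathcal J_n|>m)$ is at most the $(m+1)$th power of this mean. Choose $\eta<1/\{(m+1)(1+\gamma)\}$. Then, for some $\eta'>0$,

$$
\mathbb P(|\mathcal J_n|>m)\lesssim n^{-m\theta-\eta'}. \tag{13}
$$

Fix $J=\{j_1<\dots<j_m\}$. The probability that the observations with these ranks are all uncensored equals

$$
\frac{n!}{(n-j_m)!}\int_{1>v_1>\dots>v_m>0}(1-u_m)^{n-j_m}\prod_{i=1}^m\frac{(u_i-u_{i-1})^{j_i-j_{i-1}-1}}{(j_i-j_{i-1}-1)!}\,\lambda(v_i)u_i\,\mathrm dv_i ,
$$

where $u_i=1-H(v_i)$ and $u_0=j_0=0$. Substitute $v_i=1-(r_i/(\beta n))^\theta$. By (2) we have $nu_i\to r_i$, and by (1) the ratio $nu_i/r_i$ is bounded away from zero and infinity.

After multiplication by $n^{m\theta}$, the new integrand is bounded by a multiple of $r_m^{j_m-m+m\theta}e^{-c'r_m}$ for some $c'>0$. By dominated convergence, $n^{m\theta}$ times the probability tends to

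$$
\Big(\frac{\theta\lambda(1)}{\beta^\theta}\Big)^m\int_{0=r_0<r_1<\dots<r_m}e^{-r_m}\prod_{i=1}^m\frac{(r_i-r_{i-1})^{j_i-j_{i-1}-1}}{(j_i-j_{i-1}-1)!}\,r_i^\theta\,\mathrm dr_i=w_J .
$$

The last equality follows by evaluating beta integrals in $r_1,\dots,r_{m-1}$ successively, and then a gamma integral in $r_m$. For large $n$, the event just considered coincides with $\{\mathcal J_n=J\}$ on $E_n\cap\{|\mathcal J_n|\le m\}$. Together with (13), this gives

$$
\mathbb P(E_n,\ \mathcal J_n=J)\sim w_Jn^{-m/\gamma}. \tag{14}
$$

**Step 4: conclusion.** By concavity, $\tilde\lambda_n(t)\le\Lambda_n(1)/t$, so $0\le\tilde\lambda_n^{SG}(x)\lesssim\log n$. Hence $E_n^c$ and $\{|\mathcal J_n|>m\}$ contribute $o(n^{-m/\gamma})$ to the risk.

A set $J$ with at most $m$ elements and $\sum_{j\in J}1/j>z_0$ has exactly $m$ elements, and it satisfies $1/\max J>z_0-\mathcal H_{m-1}$. There are finitely many such sets. By (12) and (14), together they contribute $(K_p(x)+o(1))n^{-m/\gamma}$. The term with $J=\{1,\dots,m\}$ is positive.

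The remaining event has probability tending to one. By (11) and (9), it contributes $(\nu_p+o(1))n^{-2p/5}$. ∎

For example, let $\lambda(t)=2-t$ on $[0,1]$, $1-G(t)=(1-t)^2$ and $x=1/2$. Then $m=1$, $a(1)=5/2$, and $a(1/j)=1+\sqrt{2/j}$ for $j\ge2$. The mean squared error is asymptotic to $K_2n^{-1/2}$, with $K_2\approx1.61$. It depends neither on the kernel nor on $c$, so the bandwidth that minimizes $\mu^2+\sigma^2$ has no first order effect on it.

The next theorem shows that the additional term is unavoidable.

**Theorem 3.4.** *We have $\mathcal R_n^\downarrow(0)\asymp n^{-2p/5}+n^{-1/\gamma}$, and $\tilde\lambda_n^{SG}(x)$ attains this order.*

*Moreover, let $(\lambda_0,G_0)$ and $m$ be as in Theorem 3.3(ii). For a suitable $\psi$ and every sufficiently small fixed $\kappa>0$, this model and its perturbation (5) satisfy*

$$
\inf_\Psi\max_{i=0,1}\mathbb E_i|\Psi(\tilde\Lambda_n)-\lambda_i(x)|^p\gtrsim n^{-m/\gamma}.
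$$

*Proof.* We start with the second statement. Choose $u\in(0,x)$ with $D(u)<\mathcal H_m$. The line through $(u,\Lambda_0(u))$ and $(1,\Lambda_0(1)+\mathcal H_m)$ has slope larger than $\lambda_0(u)$. On a compact interval $I\subset(u,M)$ around $x$, it therefore exceeds $\Lambda_0+2\kappa$ for all small $\kappa$.

On $E_n\cap\{\mathcal J_n=\{1,\dots,m\}\}$, the chord of $\Lambda_n$ between $u$ and $T_{(n)}$ converges uniformly to this line, and $\sup_I|Z_n|\to0$. So this event is contained in $B_n$ for large $n$. The statement follows from (14) and Lemma 2.3.

For $\lambda_0(t)=1/2-t/4$ and $1-G_0(t)=(1-t)^\gamma$ we have $D(x)\le1/8$, so that $m=1$. For small $\kappa$ both models belong to $\mathcal P^\downarrow$, and thus $\mathcal R_n^\downarrow(0)\gtrsim n^{-1/\gamma}$. The lower bound $n^{-2p/5}$ was obtained in the proof of Theorem 3.2.

For the upper bound, note that $\zeta_n\le2\sup_{[0,1]}|\mathbb M_n|$, and that $\int_0^1e_n^r\lesssim n^{-1/\gamma}+n^{-r}\log n$ for $r\ge1$. Lemma 2.1(a) gives

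$$
\mathbb E\zeta_n^p\lesssim(n^{-1/\gamma}+n^{-1}\log n)^{p/2}+n^{-1/\gamma}+n^{1-p}\log n\lesssim n^{-1/\gamma}+n^{-2p/5}.
$$

Now apply (6). ∎

Finally, we show that the NPMLE does not suffer from this loss. Let $W_n(t)=n^{-1}\int_0^tY_n$. For almost every $t<T_{(n)}$, the NPMLE $\hat\lambda_n(t)$ is the slope at $W_n(t)$ of the greatest convex minorant, or least concave majorant, of the curve $(W_n(u),N_n(u)/n)$, $0\le u\le T_{(n)}$ (Huang and Wellner, 1995). We set it to zero from $T_{(n)}$ on, and define $\hat\lambda_n^{SM}(x)$ as in (3).

**Theorem 3.5.** *For every $\gamma>0$, uniformly over $\mathcal P^\uparrow$ and over $\mathcal P^\downarrow$,*

$$
\mathbb E|\hat\lambda_n^{SM}(x)-\lambda(x)|^p\lesssim n^{-2p/5}.
$$

*Proof.* Write $N_n(t)/n=\int_0^t\lambda\,\mathrm dW_n+\hat Z_n(t)$. The martingale $\hat Z_n$ has jumps $1/n$, and $\mathrm d\langle\hat Z_n\rangle\le(L/n)\,\mathrm dt$ on all of $[0,1]$. The proof of Lemma 2.1(b) shows that

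$$
\hat\omega_n=\sup_{u\in[0,1]}\frac{|\hat Z_n(u)-\hat Z_n(x)|}{b+|u-x|}\qquad\text{satisfies}\qquad\|\hat\omega_n\|_p\lesssim(nb)^{-1/2}.
$$

For a small constant $c_0>0$, the event $\{Y_n(M)<c_0n\}$ has exponentially small probability. It can be ignored, because $\int\hat\lambda_n\le n\int\hat\lambda_n\,\mathrm dW_n\le n$. Outside this event,

$$
c_0(M-x)|u-x|\le|W_n(u)-W_n(x)|\le|u-x|,\qquad u\in[0,1].
$$

As a function of $W_n(t)$, the integral $\int_0^t\lambda\,\mathrm dW_n$ is convex in $\mathcal P^\uparrow$ and concave in $\mathcal P^\downarrow$. Apply Lemma 2.2 on this time scale, with $y=W_n(x)$ and $\omega=\hat\omega_n/\{c_0(M-x)\}$. It shows that

$$
Q_n(t)=\int_x^t(\hat\lambda_n-\lambda)\,\mathrm dW_n\qquad\text{satisfies}\qquad\sup_{|t-x|\le b}|Q_n(t)|\lesssim b\hat\omega_n .
$$

The function $g(t)=nk_b(x-t)/Y_n(t)$ vanishes at $x\pm b$, and its total variation is $O(1/b)$ because $Y_n$ is monotone. Hence

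$$
\Big|\int k_b(x-t)\{\hat\lambda_n(t)-\lambda(t)\}\,\mathrm dt\Big|=\Big|\int g\,\mathrm dQ_n\Big|\lesssim\hat\omega_n .
$$

Adding the bias, which is at most $Lb^2$, completes the proof. ∎

For $p=2$, the ratio of the maximal risk of any smoothed Grenander-type estimator without cut-off to that of the smoothed NPMLE thus tends to infinity over $\mathcal P^\uparrow$ when $\gamma>3/2$, and over $\mathcal P^\downarrow$ when $\gamma>5/4$.

## 4. Smoothing the Grenander-type estimator of a monotone density

Define $\mathcal Q^\uparrow$ and $\mathcal Q^\downarrow$ like $\mathcal P^\uparrow$ and $\mathcal P^\downarrow$, with $f$ in place of $\lambda$ and with the additional condition $F(1)\le1-1/L$. Let $F_n$ be the Kaplan–Meier estimator, and define $\tilde F_{n,s}$ and $\tilde f^{SG}_{n,s}$ from $F_n$ as in Section 2.

**Theorem 4.1.** *The minimax $L_p$-risk for estimating $f(x)$ has order $n^{-2p/5}+\delta_n^p$ over $\mathcal Q^\uparrow$ among functions of $\tilde F_{n,s_n}$. It has order $n^{-2p/5}+n^{-1/\gamma}$ over $\mathcal Q^\downarrow$ among functions of $\tilde F_n$. The kernel smoothed estimators attain these orders.*

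At a fixed density the behavior differs from that of the hazard, because a single uncensored largest observation already takes $F_n$ to its maximal value. Let $\nu_p$ now be defined by (8), with $f$ in place of $\lambda$ and $G$ in place of $H$. Define $D$ and $a$ with $(F,f)$ in place of $(\Lambda,\lambda)$. We still write $\lambda=f/(1-F)$.

**Theorem 4.2.** *Let $(f,G)\in\mathcal Q^\uparrow\cup\mathcal Q^\downarrow$.*

*(i) If $f'>0$ on $[0,1]$, or if $f'<0$ on $[0,1]$ and $(1-x)\lambda(x)>1$, then $\mathbb E|\tilde f_n^{SG}(x)-f(x)|^p\sim\nu_pn^{-2p/5}$.*

*(ii) If $f'<0$ on $[0,1]$, $(1-x)\lambda(x)<1$ and (2) holds, then*

$$
\mathbb E|\tilde f_n^{SG}(x)-f(x)|^p\sim\nu_pn^{-2p/5}+\frac{\lambda(1)}{\gamma(\beta n)^{1/\gamma}}\sum_{j\ge1}\frac{\Gamma(j+1/\gamma)}{\Gamma(j)}\Big(a\Big(\frac{1-F(1)}j\Big)-f(x)\Big)_+^p .
$$

*Proof of Theorems 4.1 and 4.2.* In these classes $L^{-1}\le\lambda\le L^2$. Put $Z_n=F_n-F$. On $[0,T_{(n)}]$ we have (Gill, 1983)

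$$
Z_n=(1-F)\,\mathbb M_n^*,\qquad\mathbb M_n^*(t)=\int_0^t\frac{1-F_n(u-)}{1-F(u)}\,\mathrm d\mathbb M_n(u).
$$

The integrand lies in $[0,L]$, so Lemma 2.1(a) holds for $\mathbb M_n^*$, and part (c) follows as before. Part (b) follows from

$$
|Z_n(u)-Z_n(t)|\le|\mathbb M_n^*(u)-\mathbb M_n^*(t)|+L|u-t|\,|\mathbb M_n^*(t)|,\qquad u,t\le T_{(n)},
$$

together with the bound $\omega_n\le2n$ on $\{T_{(n)}\le M\}$. The Kaplan–Meier estimator is equivariant under time changes, so Lemma 2.3 holds with $F_1=F_0+\kappa\psi$ and $\phi=F_0^{-1}\circ F_1$.

In the proof of Lemma 3.1, use $\mathbb M_n^*$. Its jumps are positive and at most $L/Y_n$. Up to time $\rho$ its integrand equals $1-\mathbb M_n^*(u-)\ge1-\delta_n$, which preserves the lower bound on the predictable variation up to a constant. We obtain $Z_n(\rho)\le-\epsilon\delta_n/L$ with probability at least $1-C\epsilon-o(1)$. After renaming $\epsilon$, this is the assertion of that lemma. The proofs of (6), of Theorem 3.2 and of the upper bound in Theorem 3.4 now apply with $(F,f)$ in place of $(\Lambda,\lambda)$.

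Steps 1 and 2 in the proof of Theorem 3.3 apply as well. The variance is multiplied by $(1-F(x))^2$, which gives the stated $\nu_p$. On $E_n$ we now have

$$
S_n=F_n(1)-F_n(t_n)=(1-F(1)+o(1))\Big\{1-\prod_{j\in\mathcal J_n}(1-1/j)\Big\}.
$$

Observe that

$$
D(x)-(1-F(1))=(1-F(x))\{(1-x)\lambda(x)-1\}.
$$

If this is positive, choose $z_0\in(1-F(1),D(x))$. Then (11) holds on all of $E_n$ for large $n$, which completes the proof of Theorem 4.2(i).

If it is negative, use (13) and (14) with $m=1$. We have $S_n=0$ when $\mathcal J_n$ is empty, and $S_n=(1-F(1))/j+o(1)$ when $\mathcal J_n=\{j\}$. For a fixed $z_0\in(0,D(x))$, all but finitely many $j$ give $S_n\le z_0$. Thus (9), (11) and (12) prove Theorem 4.2(ii), as in Step 4.

Finally, $f_0(t)=1/2-t/4$ has $D\le1/8<1-F_0(1)$. The lower bound in Theorem 3.4 therefore applies on $E_n\cap\{\mathcal J_n=\{1\}\}$, with $1-F_0(1)$ in place of $\mathcal H_m$. ∎

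## 5. Pointwise confidence intervals

The hazards that produce the term $\delta_n^p$ in Theorem 3.2 are nearly constant. We now find the limit distribution at a constant hazard. For $\gamma>1$, let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $w^\gamma\,\mathrm dw$, and put

$$
\mathbb Z(v)=\int_{[v,\infty)}w^{-\gamma}\,\{\Pi(\mathrm dw)-w^\gamma\,\mathrm dw\},\qquad v>0 .
$$

This is a reverse martingale with variance $v^{1-\gamma}/(\gamma-1)$.

**Theorem 5.1.** *Suppose that the hazard equals a constant $\lambda>0$ on $[0,1]$ and that (2) holds. Let $\tilde\lambda_n^{SG}$ be computed from the convex minorant without cut-off, with any bandwidth that tends to zero in probability. If $\gamma=1$, then*

$$
(n/\log n)^{1/2}\big(\tilde\lambda_n^{SG}(x)-\lambda\big)\xrightarrow{d}-\big|N\big(0,\lambda/(2\beta)\big)\big| .
$$

*If $\gamma>1$, then*

$$
(\lambda\beta n)^{1/(1+\gamma)}\big(\tilde\lambda_n^{SG}(x)-\lambda\big)\xrightarrow{d}\lambda\inf_{v>0}\mathbb Z(v),
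$$

*and this limit is strictly negative with probability one.*

*Proof.* By enlarging $L$, we may assume $(\lambda,G)\in\mathcal P$. Let $r_n$ be the reciprocal of the normalizing factor, and let $-\xi_n=\inf_{[0,T_{(n)}]}Z_n$. We first show that $-\xi_n/r_n$ has the stated limits.

For $\gamma=1$, consider the martingale $v\mapsto r_n^{-1}\mathbb M_n(1-n^{-v/2})$ on $[0,1]$. Uniformly on $[0,1-n^{-1/2}]$ we have $Y_n/\{n(1-H)\}\to1$ in probability. The predictable variation therefore tends to $\lambda v/(2\beta)$, and the jumps are $O_P((\log n)^{-1/2})$. By Rebolledo's theorem, the martingale converges to a Brownian motion with this variance. The times after $1-n^{-1/2}$ lower the infimum of $Z_n$ by at most $\lambda n^{-1/2}=o(r_n)$. The reflection principle gives the limit.

For $\gamma>1$, fix $K>1$. The points $(1-T_i)/r_n$ with $\Delta_i=1$ converge in distribution to $\Pi$. Moreover, $\lambda r_nY_n(1-r_nv)\to v^\gamma$ in probability, uniformly on $[1/K,K]$. Hence

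$$
\inf_{1/K\le v\le K}\frac{Z_n(1-r_nv)-Z_n(1-r_nK)}{\lambda r_n}\xrightarrow{d}\inf_{1/K\le v\le K}\{\mathbb Z(v)-\mathbb Z(K)\}.
$$

With probability tending to one, $T_{(n)}>1-r_n/K$. In that case the left side differs from $-\xi_n/(\lambda r_n)$ by at most

$$
\frac1K+\frac2{\lambda r_n}\sup_{[0,1-r_nK]}|\mathbb M_n| .
$$

By Lemma 2.1(a), the last term has second moment $\lesssim K^{1-\gamma}$. Doob's inequality gives the same bound for the distance between the right side and $\inf_{v>0}\mathbb Z(v)$. Letting $K\to\infty$ proves the convergence. Lemma 3.1 with $s_n=0$ shows that the limit is strictly negative.

It remains to relate $\xi_n$ to the estimator. The convex minorant of $Z_n$ is $\tilde Z_n(u)=\tilde\Lambda_n(u)-\lambda u$. Fix $t\in(M,1)$, suppose $T_{(n)}>t$, and put $\epsilon_n=\sup_{[0,t]}|Z_n|$. Then $\epsilon_n=O_P(n^{-1/2})=o_P(r_n)$.

The line $u\mapsto-\epsilon_n-\xi_nu/t$ lies below $Z_n$. If $\xi_n>\epsilon_n$, the infimum of $Z_n$ is approached beyond $t$, and chords from the origin give $\tilde Z_n(u)\le-\xi_nu$ for $u\le t$. Otherwise, $\tilde Z_n(u)\le\epsilon_n\le2\epsilon_n-\xi_nu$. In both cases,

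$$
\sup_{u\le M}|\tilde Z_n(u)+\xi_nu|\le2\epsilon_n+(1/t-1)\xi_n .
$$

Since $t$ can be taken arbitrarily close to one, the left side is $o_P(r_n)$. By convexity, $\tilde\lambda_n-\lambda=-\xi_n+o_P(r_n)$ uniformly in a neighborhood of $x$. Averaging against the kernel proves the theorem. ∎

Thus, already for exponential survival times and uniform censoring, the estimator is too small with probability tending to one. For $\gamma>1$, every interval centered at $\tilde\lambda_n^{SG}(x)$ with length $o_P(n^{-1/(1+\gamma)})$ has coverage tending to zero.

Lopuhaä and Musta (2017) use normal intervals with an undersmoothing bandwidth of order $n^{-1/4}$, so that the length is $O_P(n^{-3/8})$. Without a cut-off, their coverage at a constant hazard therefore tends to zero under (2) when $\gamma>5/3$. The same is true along the strictly increasing hazards $\lambda+t/n$, because the Kullback–Leibler divergence between the two sample distributions is $O(1/n)$.

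## 6. Discussion

Kernel smoothing makes the best use of the Grenander-type estimator, up to a constant in the maximal risk. The loss we have found occurs earlier, in the isotonization step. More smoothness does not remove it, since the hazards used for the terms $\delta_n^p$ and $n^{-1/\gamma}$ have derivatives of every order that are bounded in $n$.

There are two simple remedies. For the hazard one can smooth the NPMLE instead. In both problems one can also use the fixed cut-off $s=1-M$, for which $\zeta_n=0$ in (6). Lopuhaä and Musta (2017) use a cut-off at the 90% quantile of $H$ in their illustrations, although not in their theorems. Theorem 3.2 shows when a cut-off is necessary for an increasing hazard, and how large it must be.

Our minimax lower bounds use that $G$ is unknown, since the two models in (5) have different censoring distributions on $I$. They do not apply to procedures that return to the original observations near $x$. Theorems 3.3, 4.2 and 5.1 concern a single fixed $G$. We have not treated the finitely many points excluded in Theorem 3.3(ii), the case $(1-x)\lambda(x)=1$ in Theorem 4.2, or the NPMLE of a monotone density.

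## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.* 25, 1050–1087.

Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* 35, 1080–1104.

Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Stat.* 8, 2479–2513.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* 11, 49–58.

Groeneboom, P. and Jongbloed, G. (2013). Smooth and non-smooth estimates of a monotone hazard. *IMS Collections* 9, 174–196.

Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints*. Cambridge University Press.

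Huang, J. and Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* 22, 3–33.

Lopuhaä, H. P. and Musta, E. (2017). Smooth estimation of a monotone hazard and a monotone density under random censoring. *Stat. Neerl.* 71, 58–82. arXiv:1512.07445.

Lopuhaä, H. P. and Musta, E. (2018). Smoothed isotonic estimators of a monotone baseline hazard in the Cox model. *Scand. J. Statist.* 45, 753–791.

Lopuhaä, H. P. and Musta, E. (2019). Central limit theorems for the $L_p$-error of smooth isotonic estimators. *Electron. J. Stat.* 13, 1031–1098.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.), 174–176. Cambridge University Press.

Rhee, C.-H., Blanchet, J. and Zwart, B. (2019). Sample path large deviations for Lévy processes and random walks with regularly varying increments. *Ann. Probab.* 47, 3551–3605.

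Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wood, A. T. A. (1999). Rosenthal's inequality for point process martingales. *Stochastic Process. Appl.* 81, 231–246.

Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* 13, 646–677.
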